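# Mixing time of the Bayesian lasso from an arbitrary starting point

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the linear model with $n$ observations and $p$ predictors, the Bayesian lasso posterior is usually explored with the Gibbs sampler of Park and Casella. Khare and Hobert proved that this sampler is geometrically ergodic, with a bound that requires exponentially many iterations. We bound its mixing time from above and below for *every* data set and *every* starting point. If the starting point is at most polynomially large, then $n+p/n$ iterations suffice, up to logarithmic factors. This order is optimal, and no warm start is needed. For distant starting points we find the leading term of the mixing time, including its constant, and obtain a cutoff. The two-block version of the sampler mixes from a deterministic start in $n$ iterations, up to logarithmic factors. The best earlier bound for that version, from a specially constructed random start, is of order $p^2(n+p)^3$.

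**MSC 2020 subject classifications:** Primary 60J05; secondary 62F15, 65C05.

**Keywords and phrases:** Bayesian lasso, cold start, cutoff, drift condition, spectral profile.

## 1. Introduction

Let $y\in\mathbb R^n$ follow a normal linear model with $n\times p$ design matrix $X$, coefficients $\beta$ and error variance $\sigma^2$. The lasso of Tibshirani [20] estimates $\beta$ by least squares with an $\ell_1$ penalty. Its Bayesian counterpart, due to Park and Casella [16], is the model

$$y\mid\beta,\sigma^2,\tau^2\sim\mathcal N_n(X\beta,\sigma^2I_n),\qquad \beta\mid\sigma^2,\tau^2\sim\mathcal N_p(0,\sigma^2D_\tau),$$
$$\sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi),\qquad \tau_j^2\overset{iid}{\sim}\text{Exponential}(\lambda^2/2),$$

where $D_\tau=\operatorname{diag}(\tau_1^2,\dots,\tau_p^2)$, $\lambda>0$ and $\alpha,\xi\ge0$. We assume only that the posterior $\Pi$ is proper, which means that $y\ne0$ or $\xi>0$. For a state $x=(\beta,\tau^2,\sigma^2)$, put

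$$S(x)=\|y-X\beta\|^2+\beta^TD_\tau^{-1}\beta+2\xi.$$

With $N=n+2\alpha$, the sampler updates the three blocks as follows, always using the latest values.

**One iteration of the Bayesian lasso Gibbs sampler**

1. Draw $\sigma^2\sim\text{Inverse-Gamma}((N+p)/2,\,S/2)$.
2. Draw $1/\tau_j^2\sim\text{Inverse-Gaussian}(\lambda\sigma/|\beta_j|,\,\lambda^2)$, independently for $j\le p$.
3. Draw $\beta\sim\mathcal N_p\big((X^TX+D_\tau^{-1})^{-1}X^Ty,\ \sigma^2(X^TX+D_\tau^{-1})^{-1}\big)$.

Let $K$ be the transition kernel. For $n\ge3$, Khare and Hobert [11] proved that

$$\|K^m(x,\cdot)-\Pi\|_{TV}\le M(x)\gamma^m\tag{1.1}$$

for some function $M$ and some $\gamma<1$. This justifies central limit theorems for the output. To know how long to run the chain, one needs good values of both $\gamma$ and $M$, that is, a bound on

$$t(x,\epsilon)=\min\{m\ge0:\|K^m(x,\cdot)-\Pi\|_{TV}\le\epsilon\}.$$

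Let $\psi$ be the digamma function, and define

$$L=\log(N+p+1),\quad r=1+\frac pN,\quad T=NL^4+\frac pNL,\quad \kappa=\psi\Big(\frac{N+p}2\Big)-\psi\Big(\frac p2\Big).$$

We will see that $1/r\le\kappa\le5N/p$. Let $Q_*=2\xi+\min_\beta\{\|y-X\beta\|^2+\lambda^2\|\beta\|^2\}$. The starting point enters through

$$b(x)=\frac1\kappa\log_+\frac{S(x)}{Q_*},\qquad d(x)=\log_2\log\Big(e+\lambda^2\sum_j\tau_j^2\Big).$$

The main result is proved in Section 3.

**Proposition 1.** *There is a universal constant $C$ such that, for all $n,p\ge1$, all $X,y,\lambda,\alpha,\xi$ with $\Pi$ proper, every state $x$, and all $\epsilon\in(0,\frac12]$ and $\delta\in(0,1]$,*

$$t(x,\epsilon)\le(1+\delta)\,b(x)+d(x)+C\Big(T+\frac r\delta\Big)\log\frac1\epsilon,\tag{1.2}$$

$$t(x,1-\epsilon)\ge(1-\delta)\,b(x)-Cr\Big(L+\frac1\delta\log\frac1\epsilon\Big).\tag{1.3}$$

Since $r\le T$, there are three immediate consequences.

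* The bound (1.1) holds for all $n\ge1$ with $\gamma=e^{-1/(2CT)}$ and $M(x)=2\gamma^{-2b(x)-d(x)}$.
* Call $x$ *polynomial of degree $A$* if $S(x)/Q_*$ and $\lambda^2\sum_j\tau_j^2$ are at most $(N+p)^A$. The ridge estimate with $\tau_j^2=\lambda^{-2}$ has degree $1$, whatever the data. From any such point, $t(x,\frac14)=O((1+A)T)$. If $p\ge N^2L^3$ and $A$ is a large enough constant, the largest of these mixing times is of *exact* order $(p/N)\log p$, for every data set.
* Along any sequence of problems and starting points with $b(x)/(T+d(x))\to\infty$, we have $t(x,\epsilon)/b(x)\to1$ for each $\epsilon\in(0,1)$. So there is a cutoff at $b(x)$, and the chain is never uniformly ergodic.

The appendix shows that the bound $O(T)$ for polynomial starts is within a factor $L^4$ of the worst case, for all $n$ and all $p\ge2$. It also proves the bound $O(NL^4)$ for the two-block sampler of Rajaratnam et al. [18].

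Rajaratnam and Sparks [17] showed that the value of $\gamma$ in [11] tends to $1$ exponentially fast in $n$ and in $p$. They also identified the slow movement of $\sigma^2$ when $p/n$ is large. Vats [21] used drift functions to suggest starting values. The closest earlier result is that of Lee and Zhang [12], for the two-block sampler with a proper prior and polynomially bounded data. They obtain $O(p^2(p\log p+n\log n)^2\log(\eta/\epsilon))$ iterations from an initial law with density at most $\eta$ relative to the posterior. Their implementable initial law costs a further factor $p\log p+n\log n$. Cui and Qin [7] extend this approach to other likelihoods.

Even an optimal spectral gap bound would not give Proposition 1. The mixing bound it yields is the relaxation time multiplied by $\log\eta$, and $\log\eta$ is typically at least of order $p$. We avoid this product in two steps. First, we show that the chain quickly reduces $\log\eta$ to $O(NL)$. Second, we show that from then on it contracts faster the further it is from equilibrium.

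## 2. The Bayesian lasso Markov chain

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $\mathcal L$ for the law of a random variable and $\mathrm{KL}$ for relative entropy. A distribution and its density share a symbol.

Replacing $(X,\beta,\tau^2)$ by $(X/\lambda,\lambda\beta,\lambda^2\tau^2)$ changes none of the quantities in Proposition 1. So we take $\lambda=1$ and write $v=\tau^2$ and $D=\operatorname{diag}(v)$. Put

$$\Sigma_v=(X^TX+D^{-1})^{-1},\qquad\hat\beta_v=\Sigma_vX^Ty,\qquad Q(v)=2\xi+y^T(I_n+XDX^T)^{-1}y.$$

Then $Q_*=Q(\mathbf 1)$ and $S=Q(v)+U$, where $U=(\beta-\hat\beta_v)^T\Sigma_v^{-1}(\beta-\hat\beta_v)$. Also $0\preceq D-\Sigma_v\preceq D$, and $D-\Sigma_v$ has rank at most $n$.

As in [12, 16], we use the coordinates $w=(\theta,\rho)=(\beta/\sigma,1/\sigma)$. The posterior density of $w$ is

$$\mu(w)\propto\rho^{N-1}e^{-\Psi(w)},\qquad\Psi(w)=\tfrac12\|\rho y-X\theta\|^2+\xi\rho^2+\|\theta\|_1,\tag{2.1}$$

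which is log-concave. The conditional density of $v$ given $w$ is

$$k(v\mid\theta)=\prod_j(2\pi v_j)^{-1/2}\exp\Big(|\theta_j|-\frac{\theta_j^2}{2v_j}-\frac{v_j}2\Big).\tag{2.2}$$

This formula also defines step 2 when some $\beta_j=0$. Each factor has a nondecreasing ratio to the $\chi_1^2$ density. Together with the inverse Gaussian moment formula, this gives

$$E[v_j\mid\theta]=1+|\theta_j|,\qquad E[v_j^{-1/4}\mid\theta]\le E(\chi_1^2)^{-1/4}\le2.\tag{2.3}$$

Let $\nu_0(v)=\prod_j\frac12e^{-v_j/2}$ and $\Lambda(\theta)=\prod_j\frac12e^{-|\theta_j|}$ be the priors of $v$ and $\theta$. Under $\Pi$, the density of $v$ is

$$\nu(v)\propto\nu_0(v)\phi(v),\qquad\phi(v)=\det(I_n+XDX^T)^{-1/2}Q(v)^{-N/2},$$

and

$$\rho^2Q(v)\mid v\sim\chi_N^2,\qquad\theta\mid v,\rho\sim\mathcal N(\rho\hat\beta_v,\Sigma_v).\tag{2.4}$$

Let $R(v)=\max_j|\log v_j|$. Since $e^{R(v)/4}\le1+\sum_j(v_j+v_j^{-1/4})$, Jensen's inequality and (2.3) show that

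$$ER(v)\le CL\quad\text{if }\mathcal L(v)\text{ is a mixture of the laws (2.2) and }E\|v\|_1\le C(N+p)^2.\tag{2.5}$$

This covers $v\sim\nu_0$. The matrix $I_n+XDX^T$ lies between $\min(1,\min_jv_j)$ and $\max(1,\max_jv_j)$ times $I_n+XX^T$. Hence

$$|\log(Q(v)/Q_*)|\le R(v),\qquad Q(v)/Q_*\le\max(1,\max_jv_j^{-1}),\tag{2.6}$$

and $e^{-NR(v)}\le\phi(v)/\phi(\mathbf 1)\le\max(1,\max_jv_j)^N$. The $\nu_0$-mean of $\phi/\phi(\mathbf 1)$ is therefore between $e^{-CNL}$ and $1+p2^N\Gamma(N+1)\le e^{CNL}$. Thus

$$|\log(\nu(v)/\nu_0(v))|\le N(R(v)+CL).\tag{2.7}$$

Write $x_m=(\beta_m,v_m,\sigma_m^2)$ for the chain and $S_m=S(x_m)$. Let $w_m=(\theta_m,\rho_m)=(\beta_{m-1}/\sigma_m,1/\sigma_m)$, so that $v_m$ is drawn from $k(\cdot\mid\theta_m)$. Steps 1 and 3 give

$$\sigma_m^2=\frac{S_{m-1}}{G_m},\qquad S_m=Q(v_m)+\sigma_m^2G_m'=Q(v_m)+\frac{G_m'}{G_m}S_{m-1}.\tag{2.8}$$

Here $G_m\sim\chi^2_{N+p}$ and $G_m'\sim\chi_p^2$ are each independent of everything drawn before them.

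We need two facts about chi-square variables. By Stirling's bound, the density of $\log\chi_a^2$ is at most $\sqrt a/2$. Next, $1/u\le\psi'(u)\le5/u$ for $u\ge\frac14$. This gives $1/r\le\log(1+N/p)\le\kappa\le5N/p$, and in particular $1/p\le2\kappa$. The function $a\mapsto\log E(G_1'/G_1)^a$ has slope $-\kappa$ at $0$, and its second derivative is at most $40/p$ on $[-\frac14,\frac14]$. Therefore

$$\log E(G_1'/G_1)^a\le-a\kappa+40a^2\kappa\qquad(|a|\le\tfrac14).\tag{2.9}$$

## 3. Proof of the mixing time bounds

As in [11], the proof pairs a drift condition with a minorization condition. Here the minorization takes $O(T)$ steps and has a universal constant. Sections 3.2–3.4 prepare for it.

### 3.1. Drift condition

Let $V(x)=(S(x)/Q_*)^{1/80}+\|v\|_1$. Put $\gamma_0=e^{-1/(160r)}$ and $B=4(N+p)/(1-\gamma_0)$, so that $B\le C(N+p)^2$.

**Proposition 2.** *We have $K^mV\le\gamma_0^mV+B$ for all $m$, and $\Pi V\le B$. Moreover, $E\|v_m\|_1\le4e(N+p)$ for $m\ge d(x_0)$.*

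*Proof.* By (2.8), $\sum_j\theta_{1,j}^2/v_{0,j}\le G_1$. The Cauchy–Schwarz inequality, used much as in [11], and (2.3) give

$$E\|v_1\|_1\le p+\sqrt{(N+p)\|v_0\|_1}\le p+\tfrac12(N+p)+\tfrac12\|v_0\|_1.\tag{3.1}$$

The function $u\mapsto u^{1/80}$ is subadditive. So (2.3), (2.6), (2.8) and (2.9) give

$$E(S_1/Q_*)^{1/80}\le1+2p+\gamma_0(S_0/Q_*)^{1/80}.\tag{3.2}$$

Thus $KV\le\gamma_0V+4(N+p)$, and iteration proves the first claim. By invariance, $\Pi\min(V,a)\le\Pi\min(\gamma_0^mV+B,a)$. Letting $m\to\infty$ and then $a\to\infty$ gives $\Pi V\le B$.

Finally, let $u_m=\max\{1,E\|v_m\|_1/(4N+4p)\}$. The first inequality in (3.1) and Jensen's inequality give $u_{m+1}\le\sqrt{u_m}$. Hence $u_m\le e$ for $m\ge d(x_0)$. ∎

### 3.2. The chain produces its own warm start

We compare the sampler with the chain that ignores the data. Define

$$k_0(v'\mid v)=\int k(v'\mid\theta)\,\mathcal N(d\theta;0,D),\qquad k_\rho(v'\mid v)=\int k(v'\mid\theta)\,\mathcal N(d\theta;\rho\hat\beta_v,\Sigma_v)\quad(\rho>0).$$

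The two normal laws differ in at most $n$ directions. Adding a little noise in those directions makes the comparison independent of the size of $X$.

**Proposition 3.** *For $0<s\le\frac12$, we have the inequality of measures*

$$\mathcal N\big(\rho\hat\beta_v,\Sigma_v+s(D-\Sigma_v)\big)\le s^{-n/2}e^{\rho^2Q(v)}\,\mathcal N(0,D).\tag{3.3}$$

*Consequently,*

$$\log\frac{k_\rho(v'\mid v)}{k_0(v'\mid v)}\le\rho^2Q(v)+n\{R(v)+R(v')+1\}.\tag{3.4}$$

*Proof.* Let $u_i$ be the nonzero singular values of $XD^{1/2}$; there are at most $n$. Let $\tilde y_i$ be the components of $y$ along the corresponding left singular vectors, and let $h_i=u_i^2/(1+u_i^2)$.

Express $D^{-1/2}\theta$ in a basis of right singular vectors. Under $\mathcal N(0,D)$ its coordinates are independent standard normals. Under the law on the left of (3.3) they remain independent, and only those associated with the $u_i$ change. These have variance $1-(1-s)h_i\ge s$ and squared mean $\rho^2h_i\tilde y_i^2/(1+u_i^2)$.

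For $z<1$, the ratio of the $\mathcal N(a,z)$ density to the $\mathcal N(0,1)$ density is at most $z^{-1/2}\exp\{a^2/(2-2z)\}$. Since $\sum_i\tilde y_i^2/(1+u_i^2)\le Q(v)$, (3.3) follows.

Now let $\eta\sim\mathcal N(0,s(D-\Sigma_v))$. We have $E\|\theta+\eta\|_1\ge\|\theta\|_1$ and $\sum_jE\eta_j^2/v_j\le sn$. By (2.2) and Jensen's inequality,

$$Ek(v'\mid\theta+\eta)\ge k(v'\mid\theta)\exp\big(-\tfrac12sn\,e^{R(v)+R(v')}\big).$$

Take $s=\frac12e^{-R(v)-R(v')}$, integrate over $\theta\sim\mathcal N(\rho\hat\beta_v,\Sigma_v)$, and apply (3.3). ∎

The kernel $k_0$ is a product of $p$ copies of one fixed kernel, reversible with respect to $\nu_0$. The next proof follows Glimm's route [8] from a spectral gap and an $L^2\to L^3$ bound to hypercontractivity.

**Proposition 4.** *There is a universal integer $J$ such that every random pair $(v,v')$ satisfies*

$$\tfrac12\mathrm{KL}(\mathcal L(v)\,|\,\nu_0)+\tfrac23\mathrm{KL}(\mathcal L(v')\,|\,\nu_0)\le\mathrm{KL}(\mathcal L(v,v')\,|\,\nu_0\otimes k_0^J).$$

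*Proof.* First let $p=1$. Using $e^{|\theta|}\le e^\theta+e^{-\theta}$ and $vv'/(v+v')\le(v+v')/4$, a Gaussian integral gives

$$0<\frac{k_0(v'\mid v)}{\nu_0(v')}\le2(v+v')^{-1/2}e^{(v+v')/8}.$$

The right side is in $L^3(\nu_0\otimes\nu_0)$. So $k_0$ is compact on $L^2(\nu_0)$ and bounded from $L^2$ to $L^3$. It is self-adjoint with a strictly positive kernel, so its $L^2$ norm on mean-zero functions is less than $1$. Choose $J$ such that $2\|k_0^Jg\|_3^2\le\|g\|_2^2$ whenever $\nu_0g=0$.

For a constant $a$ and a mean-zero $g$, we have $\|a+g\|_3^2\le a^2+2\|g\|_3^2$. Indeed, $t\mapsto\|a+tg\|_3^2$ has zero slope at $0$, and its second derivative is at most $4\|g\|_3^2$ by Hölder's inequality. Hence $\|k_0^Jf\|_3\le\|f\|_2$ for all $f$. By Minkowski's integral inequality this passes to products, so it holds for every $p$.

Let $f,f'$ be the $\nu_0$-densities of $v,v'$; if they do not exist, there is nothing to prove. Hölder's inequality gives

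$$\int f(v)^{1/2}f'(v')^{2/3}\,d(\nu_0\otimes k_0^J)\le1.$$

The variational inequality for relative entropy now gives the claim. ∎

**Proposition 5.** *There is a universal $C_1\ge10$ such that the following holds with $\ell_0=C_1NL$. If $V(x_0)\le8B$, there exist $m_1\le C(r+L)$ and a probability density $f\le e^{\ell_0}$ with respect to $\mu$ such that*

$$\|\mathcal L(w_{m_1})-f\mu\|_{TV}\le0.1.$$

*Proof.* Proposition 2, (2.5), (2.6) and $S_m\ge Q(v_m)$ show that, for $m\ge1$,

$$E\|v_m\|_1\le9B,\qquad ER(v_m)\le CL,\qquad E|\log(S_m/Q_*)|\le CL.\tag{3.5}$$

Let $\mathcal F_m$ be the history up to and including the draw of $v_m$. For $m\ge2$, put $A_m=\sigma_m^2G_m'/Q(v_m)$ and $\Delta_m=\log(1+1/A_m)$. By (2.8),

$$E\Delta_m=E\log S_m-E\log S_{m-1}+\kappa.\tag{3.6}$$

*The cost of one step.* Let

$$\mathcal D_m=E\,\mathrm{KL}\big(\mathcal L(w_{m+1}\mid\mathcal F_m)\,\big|\,\Pi(w\in\cdot\mid v_m)\big).$$

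Both laws in this expression arise by drawing $A=U/Q(v_m)$, then a uniform direction for $\Sigma_{v_m}^{-1/2}(\beta-\hat\beta_{v_m})$, and then $\sigma^2$ from its full conditional. Only the law of $A$ differs.

Given $\mathcal F_m$, the density of $\log A_m$ is at most $\sqrt p$. Under $\Pi(\cdot\mid v_m)$, $A$ is a ratio of independent $\chi^2_p$ and $\chi_N^2$ variables. So the density of $\log A$ at $\log a$ is

$$\frac{(1+1/a)^{-p/2}(1+a)^{-N/2}}{\mathrm{Beta}(p/2,N/2)},$$

and the denominator is at most $\pi$. Since $1+A_m=S_m/Q(v_m)$, (3.5) gives

$$\mathcal D_m\le CNL+\tfrac p2E\Delta_m.$$

Also, because $(1+A_m)^{-1}\le\min(1,\Delta_m)$,

$$E\rho_{m+1}^2Q(v_m)=(N+p)E(1+A_m)^{-1}\le N+pE\Delta_m.$$

Compare $\mathcal L(\rho_{m+1},v_{m+1}\mid\mathcal F_m)$ with $\Pi(d\rho\mid v_m)\,k_\rho(v'\mid v_m)\,dv'$. By data processing, the expected relative entropy is at most $\mathcal D_m$. Replace $k_\rho$ by $k_0$ using (3.4), and then discard $\rho$. We find that both $\mathcal D_m$ and

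$$E\,\mathrm{KL}\big(\mathcal L(v_{m+1}\mid\mathcal F_m)\,\big|\,k_0(\cdot\mid v_m)\big)$$

are at most $e_m:=CNL+2pE\Delta_m$.

Sums of (3.6) telescope, and $p\kappa\le5N$. By (3.5), the average of any $\lceil r\rceil$ consecutive terms $e_m$ is therefore at most $CNL+CpL/r\le CNL$.

*Accumulating the costs.* Let $H_m=\mathrm{KL}(\mathcal L(v_m)\,|\,\nu_0)$. By (2.2), $k(v\mid\theta)/\nu_0(v)\le\prod_jv_j^{-1/2}e^{v_j/2}$. Hence $H_m\le9B+4p$ for $m\ge1$. The chain rule and convexity of relative entropy give

$$\mathrm{KL}(\mathcal L(v_m,v_{m+J})\,|\,\nu_0\otimes k_0^J)\le H_m+\sum_{l=0}^{J-1}e_{m+l}.$$

By Proposition 4, $H_{m+J}\le\frac34H_m+\frac32\sum_{l=0}^{J-1}e_{m+l}$. Choose $i\le CL$ with $(\frac34)^i(9B+4p)\le1$. For $m\ge iJ+2$, iteration gives

$$H_m\le1+\tfrac32\sum_{l=1}^{iJ}(\tfrac34)^{\lceil l/J\rceil-1}e_{m-l}.$$

The coefficients of the $e_{m-l}$ sum to at most $6J$. Averaging over $\lceil r\rceil$ consecutive values of $m$, we find one $m\le C(r+L)$ with $H_m+e_m\le CNL$. For this $m$, (2.7) gives

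$$\mathrm{KL}(\mathcal L(w_{m+1})\,|\,\mu)\le\mathrm{KL}(\mathcal L(v_m)\,|\,\nu)+\mathcal D_m\le CNL.$$

Let $g$ be the $\mu$-density of $w_{m+1}$. Then $E\log_+g(w_{m+1})\le CNL+1$. For large $C_1$, the event $\{g(w_{m+1})\le e^{\ell_0-1}\}$ has probability at least $0.9$. Conditioning on this event defines $f$. ∎

### 3.3. Transporting mass out of a small set

We next show that mass can leave a set along short segments without accumulating anywhere. The relevant squared length is

$$\mathsf c(\theta,\theta')=\sum_j\frac{(\theta_j-\theta_j')^2}{|\theta_j|+|\theta_j'|},\qquad\text{with }0/0=0.$$

Let $z(u)=\operatorname{sgn}(u)\sqrt{|u|}$ and $\zeta(u)=\operatorname{sgn}(u)\big(\sqrt{|u|+1/p}-\sqrt{1/p}\big)$, applied to vectors coordinatewise. Then $\zeta$ is an increasing $C^1$ diffeomorphism of $\mathbb R$ and $|\zeta-z|\le p^{-1/2}$. Checking equal and opposite signs gives $\mathsf c(\theta,\theta')\le2\|z(\theta)-z(\theta')\|^2$ and $\|z(\theta)-z(\theta')\|^2\le2\|\theta-\theta'\|_1$. As $\zeta'\le z'$, it follows that

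$$\mathsf c(\theta,\theta')\le4\|\zeta(\theta)-\zeta(\theta')\|^2+16,\qquad\|\zeta(\theta)-\zeta(\theta')\|^2\le2\|\theta-\theta'\|_1.\tag{3.7}$$

**Proposition 6.** *Let $(\theta,\rho)$ have law $\mu'\le e^{3\ell_0}\mu$. On an extension of the probability space there is $\theta^\circ\sim\Lambda$, independent of $\rho$, with*

$$E\|\zeta(\theta)-\zeta(\theta^\circ)\|^2\le CNL^2.$$

*Proof.* We first prove a transport inequality for $\Lambda$. By Bobkov and Götze [6], a symmetric positive density $q$ on $\mathbb R$ with upper tail $\bar F$ satisfies $\operatorname{Ent}_q(f^2)\le a\int f'^2q$ with

$$a\le C\sup_{u>0}\bar F(u)\log\frac1{\bar F(u)}\int_0^u\frac1q.$$

For the image of the Laplace law under $\zeta$, this gives

$$a\le C\sup_{u>0}\,(1+u)e^{-u}\int_0^u\frac{e^t\,dt}{t+1/p}\le CL.$$

The logarithmic Sobolev inequality passes to products with the same constant. It implies that the squared quadratic Wasserstein distance from any law to the product is at most $a$ times the relative entropy [5, 15]. So any random vector $\tilde\theta$ can be coupled with $\theta^\circ\sim\Lambda$ in such a way that

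$$E\|\zeta(\tilde\theta)-\zeta(\theta^\circ)\|^2\le CL\,\mathrm{KL}(\mathcal L(\tilde\theta)\,|\,\Lambda).\tag{3.8}$$

Now draw $v\sim k(\cdot\mid\theta)$ and $\eta\sim\mathcal N(0,s(D-\Sigma_v))$ with $s=(N+p)^{-4}$. Put $\tilde\theta=\theta+\eta$ and $Z=\rho^2Q(v)$. Let $E_\mu$ refer to the same construction started from $\mu$. For any function $F$ of these variables, Jensen's inequality gives

$$EF\le3\ell_0+\log E_\mu e^F.$$

Since $\Psi(w)/2\ge\Psi(w/2)$, a change of scale in (2.1) gives $E_\mu e^{\|\theta\|_1/2}\le2^{N+p}$. Hence $E\|v\|_1\le C(N+p)^2$. It follows that $ER(v)\le CL$ and $E\|\eta\|_1\le\sqrt s\,(p+E\|v\|_1)\le C$. By (2.4), $E_\mu e^{(Z+|\log Z|)/8}\le C^N$, and so $E(Z+|\log Z|)\le CNL$.

Put $\tilde Y=\log(\rho\sqrt{Q_*})$. Then $|\tilde Y|\le|\log Z|+R(v)$, and under $\Pi(\cdot\mid v)$ the density of $\tilde Y$ is at most $\sqrt N$. Consider the reference law under which $v\sim\nu_0$, $\tilde\theta\mid v\sim\mathcal N(0,D)$, and $\tilde Y$ is an independent standard Laplace variable. By (2.4), (2.7) and (3.3), the log-density of $(v,\tilde\theta,\tilde Y)$ relative to this law is at most

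$$3\ell_0+N(R(v)+CL)+\log(2\sqrt N)+|\tilde Y|+\tfrac n2\log\tfrac1s+Z.$$

This has expectation at most $CNL$. Under the reference law, $\tilde\theta\sim\Lambda$ independently of $\rho$. Therefore $E\,\mathrm{KL}(\mathcal L(\tilde\theta\mid\rho)\,|\,\Lambda)\le CNL$. Apply (3.8) conditionally on $\rho$, and use (3.7) to pass from $\tilde\theta$ to $\theta$. ∎

The cost is quadratic in $\zeta(\theta)$, whereas $\mu$ is log-concave in $w$. We therefore optimize the coupling in one coordinate system and interpolate in the other. The proof below adapts McCann's argument [13]. Related variants appear in [1, 19] for Bregman costs and in [3] for triangular maps.

**Proposition 7.** *Let $\mu_0\le a_0\mu$ and $\mu_1\le a_1\mu$ be probability measures, and let $\Xi(w)=(\zeta(\theta),\varpi\log\rho)$ with $\varpi>0$. Let $(w,w')$ be the coupling of $\mu_0$ and $\mu_1$ that minimizes $E\|\Xi(w)-\Xi(w')\|^2$. Then*

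$$\mathcal L((1-t)w+tw')\le a_0^{1-t}a_1^t\,\mu\qquad(0\le t\le1).$$

*Proof.* The images of $\mu_0$ and $\mu_1$ under $\Xi$ have densities and finite second moments. By the theorems of Brenier and McCann [22, Theorems 2.12 and 4.8], their optimal coupling is given by the gradient of a convex function $\varphi$. This gradient has a symmetric positive semidefinite derivative and satisfies the Jacobian equation, almost surely.

Thus $w'=F(w)$ with $F=\Xi^{-1}\circ\nabla\varphi\circ\Xi$, and $\mu_0(w)=\mu_1(F(w))\det F'(w)$ almost surely. Here $F'=D_1(\nabla^2\varphi)D_2$ with $D_1,D_2$ positive diagonal matrices. It is similar to $(D_1D_2)^{1/2}(\nabla^2\varphi)(D_1D_2)^{1/2}$ and has nonzero determinant, so its eigenvalues are positive. For $0<t<1$, the map $F_t=(1-t)\mathrm{id}+tF$ therefore satisfies $\det F_t'\ge(\det F')^t$.

The map $F_t$ is injective. Otherwise, for some $w\neq\tilde w$, the vector $F(w)-F(\tilde w)$ would be a negative multiple of $w-\tilde w$. Since $\Xi$ is increasing in each coordinate separately, this would give

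$$\langle\Xi(F(w))-\Xi(F(\tilde w)),\ \Xi(w)-\Xi(\tilde w)\rangle<0,$$

contradicting the monotonicity of $\nabla\varphi$.

The change of variables formula for injective, almost everywhere differentiable maps with nonzero Jacobian [2, Lemma 5.5.3] now applies. The image of $\mu_0$ under $F_t$ has a density, whose value at $F_t(w)$ is

$$\frac{\mu_0(w)}{\det F_t'(w)}\le\mu_0(w)^{1-t}\mu_1(F(w))^t\le a_0^{1-t}a_1^t\,\mu(F_t(w)).$$

The last step uses the log-concavity of $\mu$. ∎

**Proposition 8.** *Let $\mu(A)=e^{-\ell}$ with $\log2\le\ell\le3\ell_0$, and put $\bar\ell=\min(\ell,N)$. There is a pair $(w,w')$ with $w\sim\mu(\cdot\mid A)$ such that $w(t)=(1-t)w+tw'$ satisfies*

$$\mathcal L(w(t))\le e^\ell(e^{-\ell}+e^{-6N})^t\mu\le e^\ell\mu\qquad(0\le t\le1),\tag{3.9}$$

*and*

$$E\,\mathsf c(\theta,\theta')\le CNL^2,\qquad E\log^2(\rho'/\rho)\le C\bar\ell/N.\tag{3.10}$$

*Proof.* The $\mu$-density of $\rho$ is proportional to $\rho^{N-1}e^{-u(\rho)}$, where $u(\rho)=-\log\int e^{-\Psi(\theta,\rho)}d\theta$. As a function on $\mathbb R$, $u$ is smooth and even, and it is convex by Prékopa's theorem.

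So $Y=\log\rho$ has density proportional to $e^{-\Phi}$, where $\Phi'(t)=e^tu'(e^t)-N$. Let $t_*$ be a zero of $\Phi'$. As $u'$ is nondecreasing, for $a\ge0$ we have

$$\min\{\Phi'(t_*+a),\,-\Phi'(t_*-a)\}\ge N(1-e^{-a})\ge\tfrac N2\min(a,1).\tag{3.11}$$

Let $\chi(a)=\int_0^a\min(t,1)\,dt$. By (3.11), the density of $|Y-t_*|$ is a nonincreasing function times $e^{-N\chi/2}$. So $|Y-t_*|$ is stochastically dominated by the law with density proportional to $e^{-N\chi/2}$. Using $\chi(a)/2\ge\chi(a/2)$ for the second bound, we obtain

$$E_\mu(Y-t_*)^2\le C/N,\qquad E_\mu e^{N\chi(|Y-t_*|)/4}\le2.$$

Under $\mu_0=\mu(\cdot\mid A)$, Jensen's inequality then gives $E\min\{(Y-t_*)^2,1\}\le C\bar\ell/N$.

Let $Y$ have its $\mu_0$-law. If $|Y-t_*|>13$, obtain $Y'$ by moving $Y$ a distance $12$ towards $t_*$. Otherwise draw $Y'$ independently from the $\mu$-law of $\log\rho$. Then $E(Y-Y')^2\le C\bar\ell/N$. By (3.11), the shift increases $e^{-\Phi}$ by a factor of at least $e^{6N}$.

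Let $\mu_1$ be the law under which $\log\rho$ is distributed as $Y'$ and $\theta\mid\rho$ is distributed as under $\mu$. We have shown that

$$\mu_1\le(1+e^{\ell-6N})\mu\le e^\ell\mu.$$

Draw $\theta^\circ\sim\Lambda$ independently of $(Y,Y')$. Then draw $\theta$ given $(Y,\theta^\circ)$ and $\theta'$ given $(Y',\theta^\circ)$, using the joint laws that Proposition 6 provides for $\mu_0$ and $\mu_1$. With $\varpi^2=N^2L^2/\bar\ell$, this coupling satisfies $E\|\Xi(w)-\Xi(w')\|^2\le CNL^2$.

The optimal coupling satisfies the same bound, which gives (3.10) by (3.7). Proposition 7 gives (3.9). ∎

### 3.4. Spectral profile

Let $P_\sigma,P_v,P_\beta$ be the orthogonal projections of $L^2(\Pi)$ that average out the named block. Suppose that $w_m$ has $\mu$-density $f\in L^2(\mu)$. Then $(\beta_{m-1},v_m,\sigma_m^2)$ has $\Pi$-density $f(w)$, and $w_{m+1}$ has $\mu$-density $f^+=P_vP_\sigma P_\beta f$.

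Consider the following auxiliary experiment. Draw $w\sim\mu$ and $v\sim k(\cdot\mid\theta)$, and set $U=G'/\rho^2$ for an independent $G'\sim\chi_p^2$. Put $\omega=(v,U)$, and define

$$\mathcal E(f)=E\operatorname{Var}(f(w)\mid\omega)=\tfrac12E\big(f(w)-f(w^*)\big)^2,$$

where $w^*$ is a conditionally independent copy of $w$ given $\omega$.

The triple $(v,\rho,U)$ has the same law in this experiment as under $\Pi$. In the experiment, $\theta$ and $U$ are independent given $(v,\rho)$. Under $\Pi$, the law of $\rho$ given $(\beta,v)$ depends only on $(v,U)$. Hence $P_\sigma P_\beta f=E[f(w)\mid\omega]$, and

$$\operatorname{Var}_\mu f^+\le\operatorname{Var}_\mu f-\mathcal E(f).\tag{3.12}$$

Let $q_w$ be the density of $\omega$ given $w$, and let $\mathsf H(w,w')=\int(\sqrt{q_w}-\sqrt{q_{w'}})^2$. The affinity $\int\sqrt{q_wq_{w'}}$ factorizes. With $a=|\theta_j|$ and $a'=|\theta_j'|$, the factor for $v_j$ is

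$$\exp\Big\{\frac{a+a'}2-\sqrt{\frac{a^2+a'^2}2}\Big\}\ge\exp\Big\{-\frac{(a-a')^2}{4(a+a')}\Big\}.$$

The factor for $U$ is $\{\cosh\log(\rho'/\rho)\}^{-p/2}$. Since $\mathsf H$ is at most $-2$ times the logarithm of the affinity,

$$\mathsf H(w,w')\le\tfrac12\mathsf c(\theta,\theta')+\tfrac p2\log^2(\rho'/\rho).\tag{3.13}$$

The next result turns Proposition 8 into a lower bound on $\mathcal E$. For diffusions, the principle that convexity turns transport or concentration bounds into functional inequalities is due to Otto and Villani [15] and Milman [14], among others. Put $T_0=T/L=NL^3+p/N$.

**Proposition 9.** *Let $A,\ell,\bar\ell$ be as in Proposition 8. Suppose that $1_A\le h\le1$ and $\mu h\le\min(16e^{-\ell},\frac12)$. Then*

$$\mathcal E(h)\ge c\,\bar\ell\,\mu(A)/T_0.$$

*Proof.* Let $g(\omega)=E[h\mid\omega]$, $\tilde h(w)=E[g\mid w]$ and $s(w)^2=\operatorname{Var}(g\mid w)$. Then

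$$\mathcal E(h)=E(h-g)^2=\mu\big((h-\tilde h)^2\big)+\mu(s^2).$$

Integrate $g-\tilde h(w)$ against the identity $q_{w'}-q_w=2\sqrt{q_w}(\sqrt{q_{w'}}-\sqrt{q_w})+(\sqrt{q_{w'}}-\sqrt{q_w})^2$. This gives, for any two points,

$$|\tilde h(w')-\tilde h(w)|\le2s(w)\sqrt{\mathsf H(w,w')}+\mathsf H(w,w').\tag{3.14}$$

Take the random segment of Proposition 8, and put $\eta^2=e^\ell\mathcal E(h)$. By (3.9), both $(h-\tilde h)(w(t))$ and $s(w(t))$ have second moment at most $\eta^2$, for every $t$.

Let $t_0=\min(1,8/\bar\ell)$. Then $Eh(w(t_0))\le0.6$. Indeed, (3.9) bounds this mean by $\frac12+16e^{-6}$ if $t_0=1$, and by $32e^{-8}$ otherwise. By (3.10), the event $\mathcal G=\{|\log(\rho'/\rho)|\le C\}$ has probability at least $0.9$ for a suitable $C$. Since $h(w(0))=1$,

$$E[h(w(0))-h(w(t_0));\mathcal G]\ge0.3.$$

Divide $[0,t_0]$ into $M$ intervals of length $\Delta=t_0/M$. Let $\mathsf H_i=\mathsf H(w(i\Delta),w((i+1)\Delta))$ and $\Theta=\sum_{i<M}E[\mathsf H_i;\mathcal G]$. Summing (3.14) and applying the Cauchy–Schwarz inequality gives

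$$0.3\le2\eta+2\eta\sqrt{M\Theta}+\Theta.\tag{3.15}$$

To bound $\Theta$, consider one coordinate $\theta_j(t)=a+tu$ with $u\ne0$. We claim that

$$\sum_{i<M}\frac{\Delta^2u^2}{|\theta_j(i\Delta)|+|\theta_j((i+1)\Delta)|}\le C\Delta\log(M+1)\frac{u^2}{|a|+|a+u|}.\tag{3.16}$$

If $|a|\ge2|u|$, each denominator on the left is at least $|a|$, and the claim follows from $M\Delta\le1$. If $|a|<2|u|$, the fraction on the right is at least $|u|/5$. With $i_*=-a/(u\Delta)$, the left side equals

$$\Delta|u|\sum_{i<M}\frac1{\max(1,|2i+1-2i_*|)}\le C\Delta|u|\log(M+1).$$

This proves (3.16).

On $\mathcal G$ we have $|\frac d{dt}\log\rho(t)|\le C|\log(\rho'/\rho)|$. So (3.10), (3.13) and (3.16) yield

$$M\Theta\le Ct_0NL^2\log(M+1)+Cp\,t_0^2\,\frac{\bar\ell}N\le\frac C{\bar\ell}\Big(NL^2\log(M+1)+\frac pN\Big).$$

Take $M=\lceil C'(N+p)^2\rceil$ with $C'$ a large universal constant. Then $\Theta\le0.1$ and $M\Theta\le CT_0/\bar\ell$. As $T_0\ge\bar\ell$, (3.15) gives $\eta^2\ge c\bar\ell/T_0$. ∎

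### 3.5. Minorization condition

The factor $\bar\ell$ in Proposition 9 compensates for the size of $\ell_0$. We exploit it by dyadic truncation [4] and the spectral profile argument of Goel, Montenegro and Tetali [9].

**Proposition 10.** *There is an integer $m_*\le CT$ such that $\gamma_0^{m_*}\le\frac14$ and*

$$\|K^{m_*}(x,\cdot)-\Pi\|_{TV}\le\tfrac14\quad\text{whenever }V(x)\le8B.$$

*Proof.* Suppose that $0\le F\le e^{\ell_0}$ and $\mu(F>0)\le e^{-\ell}\le\frac12$. We first show that

$$\mathcal E(F)\ge\frac{c\min(\ell,N)}{T_0}\big(\mu(F^2)-22e^{-\ell_0}\big).\tag{3.17}$$

For $i\in\mathbb Z$, let $a_i=\mu(F>2^i)$ and $h_i=\min\{(2^{-i}F-1)_+,1\}$. Since $\sum_i2^i|h_i(w)-h_i(w^*)|=|F(w)-F(w^*)|$, we have $\sum_i4^i\mathcal E(h_i)\le\mathcal E(F)$.

The sum $W=\sum_i4^ia_{i+1}$ is finite and at least $\mu(F^2)/16$. Indices with $a_i>16a_{i+1}$ contribute at most $W/4$ to it. Indices with $0<a_{i+1}<e^{-3\ell_0}$ satisfy $2^{i+1}<e^{\ell_0}$, so they contribute at most $e^{-\ell_0}$. For every other index with $a_{i+1}>0$, Proposition 9 applies to $h_i$ and $A=\{F>2^{i+1}\}$. Summing over these indices proves (3.17).

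Now let $f\le e^{\ell_0}$ be a probability density with $Z=\operatorname{Var}_\mu f\ge0.01$. Recall that $\ell_0\ge10$, so $22e^{-\ell_0}\le Z/4$. We use two choices of $F$, each with $\mathcal E(F)\le\mathcal E(f)$ and $\mu(F^2)\ge Z/2$.

* One of the functions $(f-\operatorname{median}f)_\pm$ has these properties, with $\ell=\log2$.
* If $Z\ge8$, then $(f-Z/4)_+$ has them, with $\ell=\log(Z/4)$. This follows from Markov's inequality and $(f-a)_+^2\ge f^2-2af$.

By (3.12) and (3.17),

$$\operatorname{Var}_\mu f^+\le Z\exp\Big(-\frac{c\min\{\log(2+Z),N\}}{T_0}\Big).$$

Iterate this, starting from the density in Proposition 5. The bound $f\le e^{\ell_0}$ is preserved, and initially $\log Z\le\ell_0$. It takes at most $CT_0\ell_0/N$ steps to reach $\log Z\le N$. Another $CT_0\log(N+1)$ steps give $\log Z\le1$, and another $CT_0$ give $Z\le0.01$. The total is at most $CT_0L=CT$.

At that time $\|\mathcal L(w_m)-\mu\|_{TV}\le0.1+0.05$. The state $x_m$ is generated from $w_m$ by a kernel that maps $\mu$ to $\Pi$, so it obeys the same bound. Total variation distance to $\Pi$ is nonincreasing in $m$, and $r+L\le2T$. We may therefore take $m_*=\lceil CT\rceil$. ∎

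### 3.6. Proof of Proposition 1

We combine Propositions 2 and 10 by the weighted coupling argument of Hairer and Mattingly [10]. For two states $x,x'$, let $u=(V(x)+V(x'))/(16B)$, and give the pair the cost $1\{x\ne x'\}(1+u)$. Couple $K^{m_*}(x,\cdot)$ and $K^{m_*}(x',\cdot)$ maximally.

If $u\le\frac12$, the new states differ with probability at most $\frac12$, so the expected new cost is at most $\frac58+\frac u4$. If $u>\frac12$, it is at most $\frac98+\frac u4$. In each case the bound is at most $\frac56(1+u)$. Starting the second chain from $\Pi$ gives

$$\|K^{jm_*}(x,\cdot)-\Pi\|_{TV}\le(5/6)^j\,(2+V(x)/B).\tag{3.18}$$

Next, start the chain at $x$ and let $\Gamma_m=\prod_{i\le m}G_i'/G_i$. By (2.8),

$$S_m=S_0\Gamma_m+\tilde S_m,$$

where $\tilde S_m\ge0$ satisfies the same recursion as $S_m$, with $\tilde S_0=0$. The argument for (3.2) gives $E(\tilde S_m/Q_*)^{1/80}\le B$. Put $a=\delta/80$.

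*Upper bound.* Let $m=\lceil(1+\delta)b(x)+d(x)+160r\delta^{-1}\log(2/\epsilon)\rceil$. By (2.9), Markov's inequality and $\kappa r\ge1$,

$$P(S_0\Gamma_m>Q_*)\le\exp\big\{a\kappa\big(b(x)-m(1-\delta/2)\big)\big\}\le\epsilon/2.$$

By Proposition 2,

$$E[V(x_m);\,S_0\Gamma_m\le Q_*]\le1+B+4e(N+p)\le CB.$$

The Markov property and (3.18) now bound the total variation distance at time $m+jm_*$ by $\epsilon/2+C(5/6)^j$. Taking $j=\lceil C\log(1/\epsilon)\rceil$ proves (1.2).

*Lower bound.* We may assume that $b(x)>0$. Let $z=(3B/\epsilon)^{80}$. Since $\Pi V\le B$, we have $\Pi(S>zQ_*)\le\epsilon/3$. Since $S_m\ge S_0\Gamma_m$, (2.9) with exponent $-a$ gives

$$P(S_m\le zQ_*)\le\exp\big\{a\big(\log z-\kappa b(x)+m\kappa(1+\delta/2)\big)\big\}.$$

This is at most $\epsilon/3$ whenever

$$0\le m\le(1-\delta)b(x)-r\{\log z+a^{-1}\log(3/\epsilon)\}.$$

For such $m$ the total variation distance exceeds $1-\epsilon$. As $\log B\le CL$, (1.3) follows. ∎

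## 4. Discussion

Proposition 1 splits the running time into two parts. An overly large initial value of $S$ is forgotten at the exact rate $\kappa$ on the logarithmic scale. Apart from the doubly logarithmic term $d(x)$, the remainder takes $O(T)$ iterations, however collinear the design and however small the penalty. Starting from the ridge estimate removes the first part.

The universal constants have not been optimized, so the result describes orders of magnitude and does not supply a numerical burn-in. We do not know whether the factor $L^4$ multiplying $N$ can be removed. The analysis also treats $\lambda$ as fixed. A prior on $\lambda$ can destroy the log-concavity used in Proposition 7, and that case would need another argument.

## 5. Appendix

### 5.1. The two-block sampler

The sampler of [18] alternates between drawing $\tau^2\mid\beta,\sigma^2$ and $(\beta,\sigma^2)\mid\tau^2$.

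**Proposition 11.** *For every proper posterior, every start $(\beta_0,\sigma_0^2)$ and every $\epsilon\in(0,\frac12]$, the two-block sampler is within total variation distance $\epsilon$ of the posterior after*

$$\log_2\log\big(e+\lambda\|\beta_0\|_1/\sigma_0\big)+CNL^4\log(1/\epsilon)$$

*iterations.*

*Proof.* Take $\lambda=1$, and let $v_0$ be the first draw of $v$. Then $E\|v_0\|_1=p+\|\beta_0\|_1/\sigma_0$. The chain $(w_m,v_m)$ draws $w_{m+1}\sim\Pi(\cdot\mid v_m)$ and then $v_{m+1}\sim k(\cdot\mid\theta_{m+1})$. Section 3 applies with the following changes.

* Given $v$, we have $\theta^TD^{-1}\theta\le\rho^2S\sim\chi^2_{N+p}$, so (3.1) still holds. Proposition 2 follows with $V=\|v\|_1$, $\gamma_0=\frac12$ and $B=4(N+p)$. Its last claim holds with $d(x_0)$ replaced by the first term displayed above.
* In Proposition 5, $\mathcal D_m=0$ and $E\rho_{m+1}^2Q(v_m)=N$. So we may take $e_m=CNL$. No bound on $S_m$ and no averaging are needed, and $m_1\le CL$.
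* In Section 3.4, take $\omega=v$. Then $f^+=E[E[f\mid v]\mid w]$, so (3.12) holds. The term in $\rho$ disappears from (3.13), and Proposition 9 holds with $T_0=NL^3$.

Proposition 10 and (3.18) follow with $m_*\le CNL^4$. Apply (3.18) once $E\|v_m\|_1\le4e(N+p)$. ∎

### 5.2. The order $N+p/N$ is necessary

Let $\bar d(m)=\int\|K^m(x,\cdot)-\Pi\|_{TV}\,\Pi(dx)$. Since $\Pi(V>100B)\le0.01$, the inequality $\bar d(m)\ge\frac1{12}$ implies that $t(x,\frac1{24})>m$ for some $x$ that is polynomial of universal degree. Part (i) below is a total variation form of the slowdown observed in [17].

**Proposition 12.** *(i) For every data set, $\bar d(m)\ge\frac1{12}$ for $m\le cr$.*

*(ii) For all $n,\lambda,\alpha,\xi$ and all $p\ge2$, there is a data set with $\bar d(m)\ge\frac1{12}$ for $m\le cN$. This part also holds for the two-block sampler.*

*Proof.* Suppose that $0\le g\le1$ and $\operatorname{Var}_\Pi g\ge\frac1{13}$. Suppose also that $g$ is fixed by all but one of the projections that make up $K$, and that $\|g-Pg\|_2^2\le\eta$ for the remaining projection $P$.

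Apply the projections successively to $\bar g=g-\Pi g$. The squared norms of the increments sum to at most $\operatorname{Var}g$. Each increment is orthogonal to the range of the projection that produced it. The Cauchy–Schwarz inequality therefore gives

$$\langle\bar g,K^m\bar g\rangle\ge\operatorname{Var}g-\sqrt{m\eta\operatorname{Var}g}.$$

The left side equals $\langle g-\frac12,K^m\bar g\rangle$, which is at most $\bar d(m)/2$. Hence $\bar d(m)\ge\frac1{12}$ whenever $m\eta\le\frac1{64}$.

For (i), let $g=F(\log\rho)$, where $F$ is the posterior distribution function of $\log\rho$. Then $\operatorname{Var}g=\frac1{12}$, and $F$ is $\sqrt N$-Lipschitz by (2.4). With $P=P_\sigma$ we may take $\eta=\frac N4\psi'(\frac{N+p}2)\le3/r$.

For (ii), take $\lambda=1$, $X=a(e_1,e_1,0,\dots,0)$ and $y=a^2e_1$, where $e_1$ is the first unit vector in $\mathbb R^n$. Put $\varrho=a\rho$ and $u=\beta_1/a$, and let $g=\min(u_+,1)$. The conditional mean of $\beta_1$ given $(v,\sigma^2)$ depends only on $v$, and its conditional variance is at most $\sigma^2v_1$. So by (2.3), for either sampler we may take

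$$\eta=E\min\{1,\ \varrho^{-2}+|u|\varrho^{-1}\}.$$

Change variables in (2.1) from $\theta_2$ to $a(\theta_1+\theta_2-\varrho)$, and let $a\to\infty$. By dominated convergence, the law of $(u,\varrho)$ converges in total variation to the law with density proportional to

$$\varrho^N\exp\{-\varrho(|u|+|1-u|)\}.$$

Under this limit, $u$ is symmetric about $\frac12$ and lies in $[0,1]$ with probability $N/(N+1)$. Conditionally on that event, $u$ is uniform and $\varrho\sim\text{Gamma}(N+1,1)$. In the limit, therefore, $\operatorname{Var}g\ge\frac1{12}$ and $\eta\le\frac1{N+1}+\frac2N$. For large $a$ we have $\operatorname{Var}g\ge\frac1{13}$ and $\eta\le4/N$. ∎
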